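\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\begin{center}#1\end{center}}

\begin{document}

\begin{center}
{\Large\bf Minimax Rates for Nonparametric Importance Sampling of Nonnegative Integrands under a Laplacian Moment Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\emph{Extended Abstract.}
Nonparametric importance sampling is known to reach a mean square error of order $N^{-(d+8)/(d+4)}$ for suitable nonnegative integrands $f$. For frequency polygon proposals, this result uses the finiteness of $\int(\Delta f)^4f^{-3}$. We determine which rates this condition permits. Our integrands are nonnegative and twice continuously differentiable on $\R^d$, obey a bound on this integral, and lie below a known integrable envelope that is constant on unit cubes. For every envelope we find the minimax error, up to factors depending only on $d$, of adaptive samplers that average the ratios $f/q$ and whose proposals $q$ cover the support of the envelope. It is attained by a frequency polygon with graded bin widths.

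If the square root of the envelope is integrable, the error is $\mathcal O(N^{-(d+16)/(d+8)})$ for $d\le8$ and $\mathcal O(N^{-(d+4)/d})$ for $d\ge8$. No larger exponent is available to these samplers for all such envelopes, even when the integrand is held fixed as $N$ grows. When the fourth power of the Laplacian is replaced by a power $r\in[1,4]$, the known rate remains attainable for all such envelopes if and only if $r\ge\max\{2,4d/(d+4)\}$. Finally, we quantify the gain from stratification under the fourth moment condition. For envelopes with tails $|x|^{-d-\beta}$, the above samplers can attain $N^{-1-4/d}$ exactly when $\beta>8$. A stratified version attains it when $\beta>8/3$, and no randomized method does for $\beta\le8/3$.

\head{1. INTRODUCTION}
Importance sampling (IS) approximates the expectation of a function $\varphi\ge0$ under a density $p$ on $\R^d$, that is,
\[
I=\int f(x)\,dx,\qquad f=\varphi p,
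\]
by averaging the ratios $f/q$ over draws from a proposal $q$. The proposal $f/I$ has variance zero. Nonparametric importance sampling (NIS) spends $M$ of its $N$ evaluations of $f$ on learning this proposal. Zhang (1996) used a kernel estimator. Neddermeyer (2009) used the much cheaper linear blend frequency polygon (LBFP), the multilinear interpolant of a weighted histogram. With bin width $h$ and trial density $q_0$, he obtained the asymptotic mean square error (MSE)
\begin{equation}\label{known}
\frac{I^2}{N-M}\Big\{h^4H_1+\frac{2^d}{3^dMh^d}H_2\Big\},\qquad H_2=\int\frac{f}{Iq_0},
\end{equation}
where $H_1$ measures the curvature of $f$. Optimizing over $h$ gives Zhang's rate $N^{-(d+8)/(d+4)}$. Neddermeyer's Assumption 1 requires boundedness, three continuous square integrable derivatives, and $J_4(f)<\infty$, where
\[
J_r(f)=\int_{\{f>0\}}|\Delta f|^r f^{1-r}
\]
and $\Delta$ is the Laplacian. His other assumptions concern the fourth moment of $f/q_0$, the tuning sequences, and a truncation of the region where $f$ is small.

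This rate has remained the benchmark for NIS (see Owen and Zhou 2019). Delyon and Portier (2021) proved uniform convergence and central limit theorems for sequential kernel proposals. Aeckerle-Willems et al.\ (2026) gave finite-sample bounds for estimated proposals, including a lower bound for one kernel scheme. We know of no lower bound for general adaptive importance samplers under a condition on $J_r$.

The closest minimax results concern different problems. Achddou et al.\ (2019) treat adaptive rejection sampling of H\"older densities on a cube. Bakhvalov (1959) showed that $N^{-1-4/d}$ is the optimal MSE of randomized integration for functions on a cube with two bounded derivatives (see also Novak 2014). That rate is reached with control variates. It does not settle the question for IS, where the approximation error is divided by the proposal, so that tails and zeros of $f$ matter.

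In this article we find the minimax MSE of IS for integrands with bounded $J_4$ that lie below a given envelope. For envelopes with integrable square root, the rate is faster than $N^{-(d+8)/(d+4)}$ in every dimension. We also show that four is the smallest moment which secures the known rate for these envelopes in all dimensions. Our assumptions and Neddermeyer's are not nested. The upper bounds here need no third derivatives and no truncation conditions, and $f$ may vanish on any set. On the other hand, they need a known envelope and smoothness on all of $\R^d$.

Several ingredients come from earlier work. The LBFP proposal and the suggestion to combine it with stratified sampling are due to Neddermeyer (2009). Proposals that interpolate exact function values appear in Dolgov et al.\ (2020), defensive components in Hesterberg (1995), and random shifts for Sobolev approximation in Heinrich (2008). The lower bounds follow Bakhvalov's principle of averaging over a random integrand. To pass from the Laplacian to all second derivatives we use a weighted form of the integral Bernstein method (see Cirant and Goffi 2021). Related inequalities for roots and for higher-order Fisher information are in Lions and Villani (1995) and Bobkov (2024).

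Section 2 presents the algorithm and the minimax theorem. Section 3 compares them with (\ref{known}) and examines the fourth moment. Section 4 treats stratification, and Section 5 contains examples. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

\head{2. THE MINIMAX ERROR OF IMPORTANCE SAMPLING}
Let $U_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. An \emph{envelope} is a probability density $G$ that takes a constant value $G_k\ge0$ on each $U_k$. We study the classes
\[
\F_r(G)=\{f\in C^2(\R^d):\ 0\le f\le G,\ J_r(f)\le1\}.
\]
Since $J_r$ is homogeneous of degree one, bounds of the form $f\le KG$ and $J_r(f)\le L$ would only change constants. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $r$.

An \emph{importance sampler of size $N$} knows the class and learns about $f$ through function values. It first evaluates $f$ at $M<N$ points, and then selects a set $A\subset\R^d$. For $i=1,\ldots,N-M$ it chooses a coefficient $a_i\ge0$ and a density $q_i$ with $\{q_i>0\}=A$, draws $x^i\sim q_i$, and evaluates $f(x^i)$. The coefficients must sum to one, and the estimate is
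\begin{equation}\label{sampler}
\hat I=\sum_{i=1}^{N-M}a_i\,\frac{f(x^i)}{q_i(x^i)}.
\end{equation}
Each choice may be randomized and may depend measurably on everything observed before it. The sampler is \emph{untruncated} if $A\supset\{G>0\}$, in which case it is unbiased.

The definition covers kernel and LBFP samplers, provided that any truncation set is fixed beforehand or computed from the pilot evaluations. It also covers schemes that revise the proposal after every draw. It does not cover control variates, stratification, or reweighting of earlier draws; Section 4 deals with arbitrary methods.

For $2\le r\le4$ and $\eta>0$ put
\[
\alpha=\frac{d}{d+2r},\qquad S(\eta)=\sum_k\min\big\{G_k/\eta,\ (G_k/\eta)^\alpha\big\}.
\]
The function $S$ decreases continuously and strictly from $\infty$ to $0$. The function $\eta S(\eta)$ is nondecreasing, with values in $(0,1]$. Hence for each real $m>0$ there is a unique $\eta_m$ such that
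\begin{equation}\label{rho}
\eta_mS(\eta_m)=\big(S(\eta_m)/m\big)^{2r/d}=:\rho_m .
\end{equation}
Equivalently,
\begin{equation}\label{minmax}
\rho_m=\min_{\eta>0}\max\big\{\eta S(\eta),\ (S(\eta)/m)^{2r/d}\big\}.
\end{equation}
In particular, multiplying $m$ by a constant changes $\rho_m$ by at most a constant factor.

The following algorithm uses exact values of $f$ as the heights of the LBFP. Both the bin width and the relative size of the defensive term increase as the envelope decreases.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1 -- Graded Nonparametric Importance Sampling}

\noindent{\em Step 1: Construction of the proposal}
\begin{itemize}
\item Set $m=N/(2\cdot4^d)$, $\eta=\eta_m$, and $h=\rho_m^{1/(2r)}$. Draw $\zeta$ uniformly from $[0,1)^d$.
\item {\bf For each $k$ with $G_k\ge\eta$}: Set
\[
\theta_k=(\eta/G_k)^{1-\alpha},\qquad h_k=h\,\theta_k^{1/(2r)}.
\]
On $U_k$, compute the multilinear interpolant $\hat f_k$ of $f$ from the grid $h_k(\zeta+\mathbb Z^d)$, and put $\tilde f=\hat f_k+\theta_kG_k$.
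\item On all other cubes put $\tilde f=G$.
\end{itemize}
{\em Step 2: Estimation}
\begin{itemize}
\item Average $f/q$ over $\lceil N/2\rceil$ independent draws from $q=\tilde f/\int\tilde f$.
\end{itemize}
\hrule\bigskip

Since $h_k\le1$, the cube $U_k$ needs at most $(h_k^{-1}+3)^d\le4^dh_k^{-d}$ grid values. Moreover $h_k^{-d}=h^{-d}(G_k/\eta)^\alpha$, and these numbers sum to at most $h^{-d}S(\eta)=m$. Thus Step 1 uses at most $N/2$ evaluations, and Algorithm 1 is an untruncated sampler of size $N$.

\begin{thm}\label{main}
Let $G$ be any envelope and $N\ge2$.

(a) For $2\le r\le4$, Algorithm 1 satisfies
\[
\sup_{f\in\F_r(G)}\E(\hat I-I)^2\le C\rho_N/N .
\]

(b) For $r=4$, every untruncated importance sampler of size $N$ satisfies
\[
\sup_{f\in\F_4(G)}\E(\hat I-I)^2\ge c\rho_N/N .
\]
For an arbitrary importance sampler of size $N$, the same supremum is at least $c\min\{\rho_N/N,\rho_N^2\}$.
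\end{thm}
\noindent\emph{Proof.} See Appendices A and B.

\medskip
The constants do not depend on $G$. For $r=4$, multiplying the two expressions in (\ref{rho}) gives
\begin{equation}\label{ident}
\rho_N=N^{-4/d}\Big(\sum_k\min\{G_k\eta_N^{\alpha-1},\,G_k^\alpha\}\Big)^{(d+8)/(2d)}.
\end{equation}
By (\ref{rho}) we have $\eta_N\le1$ and $\eta_N\downarrow0$. The sum in (\ref{ident}) is therefore at least one and increases to $\sum_kG_k^\alpha$. In particular $\rho_N\ge1/N$ for $d\ge4$, so that truncation cannot improve the order in these dimensions. We also obtain a criterion for Bakhvalov's rate.

\begin{cor}\label{bakh}
Untruncated importance samplers can attain an MSE of order $N^{-1-4/d}$ uniformly on $\F_4(G)$ if and only if $\sum_kG_k^{d/(d+8)}<\infty$.
\end{cor}

\head{3. THE KNOWN RATE AND THE FOURTH MOMENT}
By the Cauchy--Schwarz inequality, $IH_2\ge(\int\sqrt f)^2$. Thus (\ref{known}) is finite only if $\sqrt f$ is integrable. The corresponding condition on the envelope is the following.

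\medskip
\noindent\textbf{Assumption T} $\quad\sum_k\sqrt{G_k}<\infty$.

\medskip
\noindent
Under Assumption T, the trial density $q_0\propto\sqrt G$ gives bounded weights and finite $H_2$ for every nonzero integrand below $G$. Define
\[
\gamma_r=\min\Big\{\frac{2r}{d+2r},\ \frac rd\Big\}.
\]

\begin{thm}\label{exponent}
(a) Let $2\le r\le4$ and let $G$ satisfy Assumption T. Then Algorithm 1 has MSE $\mathcal O(N^{-1-\gamma_r})$ uniformly on $\F_r(G)$.

(b) Let $1\le r\le4$ and $\gamma>\gamma_r$. There is an envelope $G$ satisfying Assumption T with the following property. For every sequence $\hat I_N$ of importance samplers of size $N$, truncated or not, there is a single infinitely differentiable $f\in\F_r(G)$ with
\[
\limsup_{N\to\infty}N^{1+\gamma}\,\E(\hat I_N-I)^2=\infty .
\]
If $r=4$, then $f$ can be chosen with square integrable derivatives up to order three.
\end{thm}
\noindent\emph{Proof.} See Appendices A and B.

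\medskip
For $r=4$ the rate is
\[
N^{-(d+16)/(d+8)}\quad(d\le8),\qquad N^{-(d+4)/d}\quad(d\ge8).
\]
For $d\le8$ this is the known rate with the dimension halved. The reason can be read from (\ref{rho}). There $S(\eta)=mh^d$, and Assumption T bounds $\eta S(\eta)$ by a multiple of $1/(mh^d)$, which has the form of the second term of (\ref{known}). With graded bins this term is balanced against $h^8$ instead of $h^4$.

For $r=4$, the integrand in part (b) satisfies Neddermeyer's Assumption 1, read as a condition on the product $f$. It also has bounded trial weights and finite $H_2$. So these hypotheses do not allow a larger exponent. We make no claim that it satisfies his truncation conditions.

Solving $\gamma_r\ge4/(d+4)$ for $r$ shows how far the moment condition can be weakened.

\begin{cor}
Let $1\le r\le4$. Importance samplers can attain an MSE of order $N^{-(d+8)/(d+4)}$ on $\F_r(G)$ for every $G$ satisfying Assumption T if and only if
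\[
r\ge\max\{2,\ 4d/(d+4)\}.
\]
This holds whether the rate is required uniformly or separately for each integrand.
\end{cor}

The threshold tends to four as $d$ grows. The two terms in $\gamma_r$ arise from two different constructions. For $d\le2r$ the difficult integrands oscillate over a large region in the tail. For $d>2r$ they consist of rare narrow spikes on a low background, against which the proposal has to be defended.

\head{4. STRATIFIED IMPORTANCE SAMPLING}
\head{4.1 Comparison with Arbitrary Methods}
The lower bounds above concern estimates of the form (\ref{sampler}). We now show that stratification can beat them. Let
\[
\bar\alpha=\frac{3d}{3d+8},\qquad \Gamma_k=\max_{|l-k|_\infty\le1}G_l,\qquad \bar Z=\sum_k\Gamma_k^{\bar\alpha}\le3^d\sum_kG_k^{\bar\alpha}.
\]
The next algorithm is defined when $\bar Z<\infty$ and $N\ge4^{d+1}\bar Z$.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 2 -- Stratified Nonparametric Importance Sampling}

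\noindent{\em Step 1: Construction of the proposals}
\begin{itemize}
\item Set $m=N/(4^{d+1}\bar Z)$ and $\eta=m^{-(3d+8)/(4d)}$.
\item {\bf For each $k$ with $\Gamma_k\ge\eta$}: Set $n_k=m\Gamma_k^{\bar\alpha}$, $h_k=n_k^{-1/d}$, and $\theta_k=(\eta/\Gamma_k)^{2(1-\bar\alpha)}$. Compute $\hat f_k$ as in Algorithm 1 and put $\tilde f=\hat f_k+\theta_k\Gamma_k$ on $U_k$. This cube is a stratum with $\lceil n_k\rceil$ draws.
\item On each remaining cube put $\tilde f=\Gamma_k$. Together these cubes form one stratum with $\lfloor N/2\rfloor$ draws, which is omitted if $\tilde f$ vanishes on it.
\end{itemize}
{\em Step 2: Estimation}
\begin{itemize}
\item Carry out IS independently in each stratum, with proposal proportional to $\tilde f$, and add the estimates.
\end{itemize}
\hrule\bigskip

\begin{thm}\label{strat}
Let $Z=\sum_kG_k^{3d/(3d+8)}\in[1,\infty]$.

(a) If $Z<\infty$, Algorithm 2 uses at most $N$ evaluations and has MSE $\mathcal O(N^{-1-4/d})$ uniformly on $\F_4(G)$.

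(b) Every sequence $\hat I_N$ of adaptive randomized methods using at most $N$ function values satisfies
\[
\liminf_{N\to\infty}N^{1+4/d}\sup_{f\in\F_4(G)}\E(\hat I_N-I)^2\ge cZ^{(3d+8)/(2d)}.
\]
\end{thm}
\noindent\emph{Proof.} See Appendices A and B.

\medskip
Thus no method improves on $N^{-1-4/d}$, and Algorithm 2 attains this rate whenever any method does.

\head{4.2 Computational Remarks}
Both algorithms store at most $N/2$ heights. On each grid cell, intersected with its unit cube, the proposal is a multilinear density on a box. One can select the box from an alias table and then sample within it by inversion, as in Neddermeyer (2009, Section 4.2). For fixed $d$ the work is linear in $N$, once the quantities that depend only on $G$ are available and provided that the tail of the envelope can be sampled and evaluated at unit cost.

\head{5. EXAMPLES}
In both examples $r=4$.

\medskip
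\noindent\textbf{Example 1.} Let $p$ be a Gaussian density and $\varphi$ bounded. The envelope can be taken proportional to the maximum of $p$ on each cube. The sum in Corollary \ref{bakh} converges. For integrands $f\in C^2(\R^d)$ with bounded $J_4$, Algorithm 1 therefore attains $N^{-1-4/d}$ without a logarithmic factor. For $d=1$ this is $N^{-5}$, whereas (\ref{known}) gives $N^{-9/5}$.

\medskip
\noindent\textbf{Example 2.} Let $G_k\propto(1+|k|_\infty)^{-d-\beta}$ with $\beta>0$. These are the tails of a Student density with $\beta$ degrees of freedom. As $\eta\to0$, comparison with integrals shows that $S(\eta)$ has order $\eta^{-d/(d+\beta)}$ for $\beta<8$, order $\eta^{-\alpha}\log(1/\eta)$ for $\beta=8$, and order $\eta^{-\alpha}$ for $\beta>8$. By (\ref{rho}) and (\ref{ident}), the minimax MSE of untruncated samplers has order
\[
\begin{cases}
N^{-1-8\beta/(d(\beta+8))}, & \beta<8,\\
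N^{-1-4/d}(\log N)^{(d+8)/(2d)}, & \beta=8,\\
N^{-1-4/d}, & \beta>8.
\end{cases}
\]
They can attain $N^{-(d+8)/(d+4)}$ exactly when $\beta\ge8d/(d+8)$. The sum in Theorem \ref{strat} converges exactly when $\beta>8/3$. Hence for $8/3<\beta<8$, in any dimension, Algorithm 2 beats every untruncated sampler by a power of $N$ in worst-case error.

\head{6. CONCLUDING REMARKS}
On the classes $\F_4(G)$, frequency polygons suffice for rate-optimal untruncated importance sampling. Neither more elaborate proposals nor further rounds of adaptation improve the order. The gain over (\ref{known}) comes from using exact heights and grading the bins by the envelope.

Our constants depend on $d$, and we have not studied performance at practical sample sizes. For $2\le r<4$ we have determined the best exponent valid under Assumption T, but not the minimax error for each envelope. Integrands of both signs and self-normalized estimators are not treated here.

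\head{APPENDIX A}
Throughout this appendix $2\le r\le4$, and $D^2$ denotes the Hessian. We use the Calder\'on--Zygmund inequality $\|D^2g\|_r\le C\|\Delta g\|_r$ for $g\in W^{2,r}(\R^d)$ (Stein 1970, Chapter III).

\begin{lem}\label{bern}
Let $f$ be smooth, positive, and integrable, and suppose that each partial derivative of $f$ is bounded in absolute value by some multiple of $f$. Then
\[
\int|\nabla f^{1/(2r)}|^{2r}+\int|D^2f^{1/r}|^r\le CJ_r(f).
\]
\end{lem}

\noindent\emph{Proof.}
Put $u=\log f$, $w=|\nabla u|^2$, $w_\epsilon=w+\epsilon$ with $\epsilon>0$, and $z=\Delta f/f=\Delta u+w$. All derivatives of $u$ of positive order are bounded. The vector fields below are therefore integrable together with their derivatives, and integration by parts produces no boundary terms. Bochner's identity reads
\[
|D^2u|^2=\tfrac12\Delta w+\nabla u\cdot\nabla w-\nabla u\cdot\nabla z .
\]
Let $j=r-2$. Since $\nabla f=f\nabla u$ and $\Delta f=fz$, we have
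\begin{align*}
\int fw_\epsilon^j\Delta w&=-j\int fw_\epsilon^{j-1}|\nabla w|^2-\int fw_\epsilon^j\,\nabla u\cdot\nabla w,\\
\int fw_\epsilon^j\,\nabla u\cdot\nabla w&=-\frac1{j+1}\int fz\,w_\epsilon^{j+1},\\
-\int fw_\epsilon^j\,\nabla u\cdot\nabla z&=\int fz^2w_\epsilon^j+j\int fz\,w_\epsilon^{j-1}\,\nabla u\cdot\nabla w.
\end{align*}
Multiply Bochner's identity by $fw_\epsilon^j$ and integrate. Using
$z\nabla u\cdot\nabla w-\frac12|\nabla w|^2\le\frac12z^2w_\epsilon$ and letting $\epsilon\to0$ gives
\[
\int fw^{r-2}|D^2u|^2\le\frac r2\int fz^2w^{r-2}+\frac12\int f|z|w^{r-1}.
\]
On the other hand, $d|D^2u|^2\ge(\Delta u)^2\ge w^2-2|z|w$. Write $X=(\int fw^r)^{1/r}<\infty$ and $Y=J_r(f)^{1/r}=(\int f|z|^r)^{1/r}$. H\"older's inequality yields
\[
X^r\le(2+d/2)\,YX^{r-1}+(dr/2)\,Y^2X^{r-2},
\]
and so $X\le CY$. Finally,
\[
|\nabla f^{1/(2r)}|^{2r}=(2r)^{-2r}fw^r,\qquad
\Delta f^{1/r}=f^{1/r}\Big(\frac zr-\frac{r-1}{r^2}\,w\Big).
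\]
As $f^{1/r}\in W^{2,r}(\R^d)$, the Calder\'on--Zygmund inequality completes the proof. \qed

\begin{lem}\label{interp}
Let $f\in\F_r(G)$. For finitely many $k$ let $h_k\in(0,1]$, and let $\hat f_k$ be the interpolant from the randomly shifted grid of width $h_k$. Then
\[
\sum_kh_k^{-2r}\,\E\int_{U_k}|\hat f_k^{1/r}-f^{1/r}|^r\le C .
\]
\end{lem}

\noindent\emph{Proof.}
We first bound the sum by $CJ_r(f)$ for $f$ as in Lemma \ref{bern}. Put $g=f^{1/r}$ and fix $k$. For fixed $x$, the grid cell containing $x$ has lowest vertex $x-h_kt$ with $t$ uniform on $[0,1)^d$. The interpolant of a function $y$ at $x$ equals $\Lambda y(x)$, where $\Lambda=\Lambda_1\cdots\Lambda_d$ and
\[
\Lambda_iy(x)=(1-t_i)\,y(x-h_kt_ie_i)+t_i\,y(x+h_k(1-t_i)e_i).
\]
By Fubini's theorem it suffices to bound the integral over $x$ for each fixed $t$.

Each $\Lambda_i$ is then an average of translations. By Taylor's formula, $\Lambda_ig-g$ is $h_k^2t_i(1-t_i)/2$ times an average of translates of $\partial_i^2g$ in direction $e_i$ by at most $h_k$. Let $U_k^*=k+[-1,2]^d$. The identity $\Lambda g-g=\sum_i\Lambda_1\cdots\Lambda_{i-1}(\Lambda_ig-g)$ and Minkowski's inequality give
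\begin{equation}\label{i1}
\|\Lambda g-g\|_{L^r(U_k)}\le Ch_k^2\|D^2g\|_{L^r(U_k^*)}.
\end{equation}
Let $g_+(x)$ and $g_-(x)$ be the largest and smallest of the values $g(x+h_k(j-t))$, $j\in\{0,1\}^d$, and put $\Omega=\sqrt{g_+}-\sqrt{g_-}$. Integrating $\nabla\sqrt g$ along the segments from $x$ to these points gives
\begin{equation}\label{i2}
\|\Omega\|_{L^{2r}(U_k)}\le Ch_k\|\nabla\sqrt g\|_{L^{2r}(U_k^*)}.
\end{equation}
We also have the pointwise bound
\begin{equation}\label{i3}
0\le(\Lambda g^r)^{1/r}-\Lambda g\le C(g_+-g_-)^2/g_+\le4C\,\Omega^2.
\end{equation}
The first inequality is Jensen's. The second is immediate if $g_-\le g_+/2$. Otherwise, expanding $y^r$ to second order about $\Lambda g$ gives $\Lambda g^r\le(\Lambda g)^r\{1+C(g_+-g_-)^2/g_+^2\}$, which implies it. The cubes $U_k^*$ have bounded overlap, so (\ref{i1})--(\ref{i3}) and Lemma \ref{bern} bound the sum by $CJ_r(f)$.

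Now let $f\in\F_r(G)$ be nonzero. Almost everywhere on $\{f=0\}$ we have $\Delta f=0$, and hence $\Delta f$ is integrable by H\"older's inequality. Let $\kappa_\epsilon$ be the density proportional to $\exp(-\sqrt{1+|x/\epsilon|^2})$. Each of its derivatives is bounded by a multiple of $\kappa_\epsilon$. Thus $f_\epsilon=f*\kappa_\epsilon$ satisfies the conditions of Lemma \ref{bern}. By H\"older's inequality,
\[
|\Delta f_\epsilon|^r=|(\Delta f)*\kappa_\epsilon|^r\le f_\epsilon^{r-1}\,\big[(|\Delta f|^rf^{1-r}\mathbf 1_{\{f>0\}})*\kappa_\epsilon\big],
\]
so $J_r(f_\epsilon)\le1$. Since $f_\epsilon\to f$ pointwise, Fatou's lemma gives the result. \qed

\begin{lem}\label{point}
Let $\Gamma>0$, $0\le x\le\Gamma$, $y\ge0$, $0<\theta\le1$, and $e=|x^{1/r}-y^{1/r}|$. Then
\[
\frac{(x-y-\theta\Gamma)^2}{y+\theta\Gamma}\le C\Big(\frac{e^r}{\theta}+\theta\Gamma\Big).
\]
\end{lem}

\noindent\emph{Proof.}
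The left side is at most $2D+2\theta\Gamma$, where $D=(x-y)^2/(y+\theta\Gamma)$. If $y<x/2$, then $x\le Ce^r$ and $D\le x^2/(\theta\Gamma)\le x/\theta$. If $y>2x$, then $D\le y\le Ce^r$. In the remaining case $D\le Ce^2x^{1-2/r}\le C\Gamma t^{2/r}$ with $t=e^r/\Gamma$. Since $1/2\le2/r\le1$, we have $t^{2/r}\le t+\sqrt t\le2t/\theta+\theta$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}(a).}
A variance is at most the second moment about any constant. For $q=\tilde f/\int\tilde f$ this gives
\begin{equation}\label{var}
\text{Var}_q[f/q]\le\int\tilde f\cdot\int\frac{(f-\tilde f)^2}{\tilde f}.
\end{equation}
The grid points used for $U_k$ lie in $U_k$ or its neighbors. Hence $\hat f_k\le\Gamma_k$, with $\Gamma_k$ as in Section 4, and $\int\tilde f\le3^d+1$. A cube with $G_k<\eta$ contributes at most $G_k$ to the last integral in (\ref{var}). On the other cubes $1/\theta_k=h^{2r}h_k^{-2r}$. Lemmas \ref{interp} and \ref{point} therefore give
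\[
\E\int\frac{(f-\tilde f)^2}{\tilde f}\le Ch^{2r}+C\sum_{G_k\ge\eta}\theta_kG_k+\sum_{G_k<\eta}G_k\le C\{h^{2r}+\eta S(\eta)\}.
\]
Both terms in braces equal $\rho_m\le C\rho_N$. The estimate is conditionally unbiased and averages at least $N/2$ draws, which proves the claim. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{exponent}(a).}
Let $Z_0=\sum_k\sqrt{G_k}$. If $d\le2r$, then $\alpha\le1/2$ and $S(\eta)\le Z_0\eta^{-1/2}$. Taking $\eta^{1/2}=N^{-2r/(d+2r)}$ in (\ref{minmax}) gives $\rho_N=\mathcal O(N^{-2r/(d+2r)})$. If $d>2r$, then $G_k^\alpha\le\sqrt{G_k}$ and $S(\eta)\le Z_0\eta^{-\alpha}$. Taking $\eta^\alpha=N^{-1/2}$ gives $\rho_N=\mathcal O(N^{-r/d})$. Now apply Theorem \ref{main}(a). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{strat}(a).}
We have $\eta^{\bar\alpha}=m^{-3/4}$ and $\eta^{1-\bar\alpha}=m^{-2/d}$. Thus $n_k\ge m^{1/4}\ge1$ whenever $\Gamma_k\ge\eta$. These cubes use at most $(4^d+2)m\bar Z\le N/2$ evaluations in total. Substitution gives
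\[
\frac{\Gamma_kh_k^8}{n_k\theta_k}=m^{-1-4/d},\qquad
\frac{\Gamma_k^2\theta_k}{n_k}=m^{-1-4/d}\,\Gamma_k^{\bar\alpha}.
\]
Apply (\ref{var}) within each such cube, where $\int_{U_k}\tilde f\le2\Gamma_k$. By Lemmas \ref{interp} and \ref{point}, their total expected variance is at most
\[
C\sum_{\Gamma_k\ge\eta}\frac{\Gamma_k}{n_k}\Big(\frac1{\theta_k}\,\E\int_{U_k}|\hat f_k^{1/4}-f^{1/4}|^4+\theta_k\Gamma_k\Big)\le C(1+\bar Z)\,m^{-1-4/d}.
\]
In the last stratum the ratios $f/q$ lie between $0$ and $\sum_{\Gamma_k<\eta}\Gamma_k\le\bar Zm^{-2/d}$. Its variance is therefore also $\mathcal O(N^{-1-4/d})$. \qed

\head{APPENDIX B}
We let $f$ be random and independent of the random seed of the sampler. In our constructions $f$ is determined by the states of disjoint cells, and an evaluation in a cell is taken to reveal its state. Let $\E_l$ denote expectation conditional on the seed and on the states revealed by the first $l$ evaluations. Let $V_l$ be the union of the cells visited by then, and put
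\[
\mu_l(x)=\E_lf(x),\qquad \nu_l(x)=(\E_lf(x)^2)^{1/2}\ge\mu_l(x).
\]

\begin{lem}\label{bayes}
Suppose that $0\le f\le G$ and that $I=\int f$ is nonrandom. Let $\omega$ be a nonrandom function with $0\le\omega\le f$, and put $W=\int\omega$. Let $Y\in[0,1]$ be a random variable with $\E Y\ge1/2$. Suppose that, for all $l\le N$,
\[
\int_{V_l}\omega\le W/4\qquad\text{and}\qquad \nu_l-\mu_l\ge Y\omega\ \text{ outside }V_l .
\]
Then the MSE of the importance sampler, averaged over $f$, is at least $c\min\{IW/N,W^2\}$. If the sampler is untruncated, it is at least $cIW/N$.
\end{lem}

\noindent\emph{Proof.}
Assume that the average MSE, denoted by $\mathcal R$, is finite. Put $B=\int_{A^c}f$ and $\sigma_i^2=\int_Af^2/q_i-(I-B)^2$. Given $f$ and the pilot stage, the terms $a_i\{f(x^i)/q_i(x^i)-(I-B)\}$ are martingale differences. Hence $\mathcal R=\E B^2+\sum_i\E a_i^2\sigma_i^2$. Since $\sum a_i^2\le\sum a_i=1$, it follows that
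\begin{equation}\label{risk}
2\mathcal R\ge\sum_i\E\big[a_i^2(\sigma_i^2+B^2)+a_iB^2\big].
\end{equation}
Fix $i$ and let $l=M+i-1$. Then $A$, $a_i$, and $q_i$ are known under $\E_l$. Write $b=\E_lB$, so that $\int_A\mu_l=I-b$. The Cauchy--Schwarz inequality gives $\E_l\int_Af^2/q_i\ge(\int_A\nu_l)^2$. Also $\E_l(I-B)^2\le(I-b)^2+\E_lB^2$. Therefore
\[
\E_l[\sigma_i^2+B^2]\ge\Big(\int_A\nu_l\Big)^2-\Big(\int_A\mu_l\Big)^2\ge2(I-b)\int_A(\nu_l-\mu_l).
\]
Suppose that $b\le W/4$. Then $I-b\ge I/2$ and $\int_{A^c}\omega\le W/4$. Thus $\int_{A\setminus V_l}\omega\ge W/2$, and the last expression is at least $YIW/2$. If instead $b>W/4$, then $\E_lB^2\ge W^2/16$. From (\ref{risk}) we get
\[
2\mathcal R\ge\E\Big[Y\sum_ia_i\min\{a_iIW/2,\ W^2/16\}\Big].
\]
The coefficients with $a_i\ge1/(2N)$ sum to at least $1/2$, which proves the first claim. For an untruncated sampler $b=0$, so the second case does not occur. \qed

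\medskip
Let $P=[1/4,3/4)^d$. Fix a smooth function $\psi_0$ with values in $[0,1]$, equal to one on $P$ and compactly supported in $(0,1)^d$. Put $\psi=\psi_0^8$. Then $|\Delta\psi|\le C\psi^{3/4}$, and hence $|\Delta\psi|^r\le C\psi^{r-1}$ for $1\le r\le4$. Fix also a nonzero smooth $\chi$, compactly supported in $(0,1)^d$, with $|\chi|\le1/2$ and $\int\chi=0$. For a cube $Q$, let $\psi_Q$ and $\chi_Q$ denote these functions transported to $Q$ by translation and dilation, with unchanged heights.

In both constructions below, $f=f^\circ+\tau g$. Here $\tau>0$ is small and $f^\circ\ge0$ is a fixed function that vanishes on the unit cubes used by $g$.

\medskip
\noindent{\bf Ripples.}
Let $K\subset\mathbb Z^d$, and let $\theta_k,h_k\in(0,1]$ for $k\in K$. Divide $k+P$ into $\lceil1/h_k\rceil^d$ equal cubical cells, whose side lies between $h_k/4$ and $h_k/2$. With independent uniform signs $\xi_Q$, put
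\[
g=\sum_{k\in K}G_k\Big[\psi(\cdot-k)+\sqrt{\theta_k}\sum_{Q\subset k+P}\xi_Q\chi_Q\Big].
\]
Then $g$ is smooth, $0\le g\le2G$, and $\int g$ is nonrandom. Since $g\ge G_k/2$ on $k+P$,
\begin{equation}\label{Jrip}
J_r(g)\le C\sum_{k\in K}G_k\big(1+\theta_k^{r/2}h_k^{-2r}\big).
\end{equation}
The signs of unvisited cells remain independent and uniform. On an unvisited cell $Q\subset k+P$ we thus have
\[
\nu_l-\mu_l=\tau G_k\Big(\sqrt{1+\theta_k\chi_Q^2}-1\Big)\ge\tau G_k\theta_k\chi_Q^2/3 .
\]
Define $\omega$ by the right side on every cell, and as zero elsewhere. Then $\omega\le f$ and $W=c\tau\sum_K\theta_kG_k$. A cell in $k+P$ carries at most the fraction $h_k^d\theta_kG_k/\sum_{j\in K}\theta_jG_j$ of $W$. Hence the conditions on $\omega$ in Lemma \ref{bayes} hold with $Y=1$ whenever
\begin{equation}\label{budget}
4Nh_k^d\theta_kG_k\le\sum_{j\in K}\theta_jG_j\qquad\text{for all }k\in K .
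\end{equation}

\noindent{\bf Spikes.}
Fix one $k$ with $G_k>0$, and divide $k+P$ into $n=\lceil(8N)^{1/d}\rceil^d$ equal cubical cells. Let $s$ be an integer with $1\le s\le n/2$, and put $v=s/n$. For a uniformly chosen set $\mathcal S$ of $s$ cells, let
\[
g=G_k\Big[\sqrt v\,\psi(\cdot-k)+\sum_{Q\in\mathcal S}\psi_Q\Big].
\]
Again $g$ is smooth, $0\le g\le2G$, and $\int g$ is nonrandom. Moreover
\begin{equation}\label{Jspike}
J_r(g)\le C(1+vn^{2r/d}).
\end{equation}
Let $Y$ be the fraction of $\mathcal S$ that is still unvisited after all $N$ evaluations. At least $7n/8$ cells are unvisited at any time, and the remaining spikes are uniformly placed among them. The conditional probability $v_l$ that a given unvisited cell belongs to $\mathcal S$ therefore satisfies
\[
Yv\le v_l\le8v/7\le4/7 .
\]
The expected number of spikes found is at most $8Nv/7\le s/7$, so $\E Y\ge6/7$. On an unvisited cell $Q$,
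\[
\nu_l-\mu_l=\frac{\nu_l^2-\mu_l^2}{\nu_l+\mu_l}\ge\tau G_k\,\frac{v_l(1-v_l)\psi_Q^2}{2(\sqrt v+\sqrt{v_l})}\ge Y\tau G_k\sqrt v\,\psi_Q^2/10 .
\]
Take $\omega=\tau G_k\sqrt v\sum_Q\psi_Q^2/10$, the sum running over all cells. Then $\omega\le f$ and $W=c\tau G_k\sqrt v$. The visited cells carry at most $W/8$, so the conditions on $\omega$ and $Y$ in Lemma \ref{bayes} hold.

\medskip
\noindent{\bf Proof of Theorem \ref{main}(b).}
Let $m=4N$, $\eta=\eta_m$, and $h=\rho_m^{1/8}$. Use ripples with $f^\circ=0$, $K=\{k:G_k>0\}$, and
\[
\theta_k=\min\{1,\eta/G_k\}^{8/(d+8)},\qquad h_k=h\,\theta_k^{1/8}.
\]
Then $\sum_K\theta_kG_k=\eta S(\eta)=\rho_m$. Since $h^d=S(\eta)/m$, we have
\[
h_k^d\theta_kG_k=h^d\min\{G_k,\eta\}\le\rho_m/(4N),
\]
which is (\ref{budget}). By (\ref{Jrip}), $J_4(g)\le C(1+h^{-8}\sum_K\theta_kG_k)=2C$. So $\tau g\in\F_4(G)$ for a constant $\tau$ depending only on $d$. We have $I=\tau\int\psi$ and $W=c\rho_m\ge c'\rho_N$. Lemma \ref{bayes} gives both bounds. \qed

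\medskip
\noindent{\bf Proof of Theorem \ref{exponent}(b).}
Take $G_k\propto(1+|k|_\infty)^{-d-\beta}$ with $\beta>d$, so that Assumption T holds. In this proof constants may also depend on $\beta$. If $d\le2r$, put $\gamma'=2r\beta/(d(2r+\beta))$ and choose $\beta$ so close to $d$ that $\gamma'<\min\{\gamma,1\}$. If $d>2r$, put $\beta=d+1$ and $\gamma'=r/d$, which is again less than $\min\{\gamma,1\}$. Let $\|\cdot\|_{H^3}$ be the Sobolev norm built from the $L^2$ norms of derivatives up to order three.

\emph{Claim.} Let $f^\circ\in\F_r(G)$ be nonzero and supported in $[-R,R]^d$, and let $\delta\in(0,1]$ and $L\ge1$. There exist $N\ge L$ and a smooth $g^*\in\delta\F_r(G)$, with compact support outside $[-R,R]^d$, such that $\hat I_N$ has MSE at least $LN^{-1-\gamma}$ at $f^\circ+g^*$. For $r=4$ we may also require $\|g^*\|_{H^3}\le\delta$.

If $d\le2r$, use ripples with $K=\{k:T\le|k|_\infty\le2T\}$ for a large integer $T$, with $\theta_k=1$ and $h_k=h=T^{-\beta/(2r)}$. The sum $\sum_KG_k$ has order $T^{-\beta}=h^{2r}$, so $J_r(g)\le C$ by (\ref{Jrip}). The values $G_k$, $k\in K$, are comparable. Thus (\ref{budget}) holds for $N=\lfloor cT^dh^{-d}\rfloor$, and then $W$ has order $\tau N^{-\gamma'}$. For $r=4$ we have $\|g\|_{H^3}^2\le Ch^{-6}\sum_KG_k^2\le Ch^2$.

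If $d>2r$, use spikes in a fixed cube outside $[-R,R]^d$, with $N$ large and $s=\lfloor n^{1-2r/d}\rfloor$. Then $v$ has order $N^{-2r/d}$. So $J_r(g)\le C$ by (\ref{Jspike}), and $W$ has order $\tau G_kN^{-\gamma'}$. For $r=4$ we have $\|g\|_{H^3}^2\le C(1+vn^{6/d})\le C$.

In both cases $\tau$ can be chosen independently of $N$ so that every realization of $\tau g$ meets the size requirements. We have $I\ge\int f^\circ>0$ and $\gamma'<1$. Lemma \ref{bayes} therefore gives a realization with MSE at least $c'N^{-1-\gamma'}$, where $c'>0$ does not depend on $N$. As $\gamma'<\gamma$, taking $N$ large proves the claim.

We now build a single integrand. Start with a nonzero multiple $f_1\in\frac12\F_r(G)$ of $\psi$, and $R_1=1$. Given $f_{j-1}$ and $R_{j-1}$, apply the claim with $\delta=2^{-j}$ and $L=2j$. This yields $N_j$ and $f_j=f_{j-1}+g_j^*$.

Let $R$ be so large that $f_j$ is supported in $[-R,R]^d$. Let $t_R$ be the mass of $G$ outside this box. Let $E_R$ be the event that the sampler of size $N_j$, run on $f_j$, evaluates only inside the box. If $0\le f\le G$ and $f=f_j$ on the box, then the runs on $f$ and $f_j$ with the same seed coincide on $E_R$. The MSE at $f$ is therefore at least
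\[
\E\Big[\mathbf 1_{E_R}\Big(\Big|\hat I_{N_j}(f_j)-\int f_j\Big|-t_R\Big)_+^2\Big].
\]
As $R\to\infty$ this increases to the MSE at $f_j$. Choose $R_j\ge R_{j-1}+1$ so that it is at least $jN_j^{-1-\gamma}$.

The summands of $f=f_1+\sum_{j\ge2}g_j^*$ have disjoint supports, and only finitely many meet any bounded set. Hence $f$ is smooth, $0\le f\le G$, and $J_r(f)\le\sum_{j\ge1}2^{-j}=1$. For $r=4$ its $H^3$ norm is finite. It agrees with $f_j$ on $[-R_j,R_j]^d$, so its MSE at size $N_j\ge2j$ is at least $jN_j^{-1-\gamma}$ for every $j\ge2$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{strat}(b).}
Let $K$ be a finite nonempty subset of $\{k:G_k>0\}$, and put $Z_K=\sum_KG_k^{\bar\alpha}$. Use the ripple construction with $f^\circ=0$ and with $\psi/2$ in place of $\chi$. The integral is now random, but (\ref{Jrip}) remains valid. Put
\[
n_k=\frac{2NG_k^{\bar\alpha}}{Z_K},\qquad h_k=n_k^{-1/d},\qquad \sqrt{\theta_k}=\frac{t\,n_k}{G_k},\qquad
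t^2=\Big(\frac{2N}{Z_K}\Big)^{-2-4/d}Z_K^{-1/2}.
\]
For large $N$ all $h_k$ and $\theta_k$ are at most one. Since $\bar\alpha(4+8/d)-3=\bar\alpha$,
\[
\sum_KG_k\theta_k^2h_k^{-8}=t^4(2N/Z_K)^{4+8/d}Z_K=1 .
\]
Thus $\tau g\in\F_4(G)$ for a constant $\tau$ depending only on $d$.

There are at least $2N$ cells. The sign of each enters $I$ with a coefficient of at least $cG_k\sqrt{\theta_k}\,h_k^d=ct$. After $N$ evaluations, at least $N$ signs are still independent and uniform. The average MSE of any method is at least the expected conditional variance of $I$, and hence at least
\[
cNt^2=c'N^{-1-4/d}Z_K^{(3d+8)/(2d)}.
\]
Let $N\to\infty$, and then let $K$ increase to $\{k:G_k>0\}$. \qed

\head{REFERENCES}
\begin{description}
\item Achddou, J., Lam-Weil, J., Carpentier, A., and Blanchard, G. (2019), ``A Minimax Near-Optimal Algorithm for Adaptive Rejection Sampling,'' in {\it Algorithmic Learning Theory}, PMLR 98.

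\item Aeckerle-Willems, C., Klebanov, I., and Weissmann, S. (2026), ``Error Bounds for Importance Sampling with Estimated Proposal Distributions,'' arXiv:2605.19989.

\item Bakhvalov, N. S. (1959), ``On the Approximate Calculation of Multiple Integrals,'' English translation in {\it Journal of Complexity} (2015), 31, 502--516.

\item Bobkov, S. G. (2024), ``Fisher-Type Information Involving Higher Order Derivatives,'' arXiv:2412.10200.

\item Cirant, M., and Goffi, A. (2021), ``On the Problem of Maximal $L^q$-Regularity for Viscous Hamilton--Jacobi Equations,'' {\it Archive for Rational Mechanics and Analysis}, 240, 1521--1534.

\item Delyon, B., and Portier, F. (2021), ``Safe Adaptive Importance Sampling: A Mixture Approach,'' {\it Annals of Statistics}, 49, 885--917.

\item Dolgov, S., Anaya-Izquierdo, K., Fox, C., and Scheichl, R. (2020), ``Approximation and Sampling of Multivariate Probability Distributions in the Tensor Train Decomposition,'' {\it Statistics and Computing}, 30, 603--625.

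\item Heinrich, S. (2008), ``Randomized Approximation of Sobolev Embeddings,'' in {\it Monte Carlo and Quasi-Monte Carlo Methods 2006}, Berlin: Springer.

\item Hesterberg, T. (1995), ``Weighted Average Importance Sampling and Defensive Mixture Distributions,'' {\it Technometrics}, 37, 185--194.

\item Lions, P.-L., and Villani, C. (1995), ``R\'egularit\'e optimale de racines carr\'ees,'' {\it Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 321, 1537--1541.

\item Neddermeyer, J. C. (2009), ``Computationally Efficient Nonparametric Importance Sampling,'' {\it Journal of the American Statistical Association}, 104, 788--802. Numbering follows arXiv:0805.3591.

\item Novak, E. (2014), ``Some Results on the Complexity of Numerical Integration,'' arXiv:1409.6714.

\item Owen, A. B., and Zhou, Y. (2019), ``The Square Root Rule for Adaptive Importance Sampling,'' arXiv:1901.02976.

\item Stein, E. M. (1970), {\it Singular Integrals and Differentiability Properties of Functions}, Princeton: Princeton University Press.

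\item Zhang, P. (1996), ``Nonparametric Importance Sampling,'' {\it Journal of the American Statistical Association}, 91, 1245--1253.
\end{description}

\end{document}
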